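# A Short Proof of the Sorting Theorem for the Weighted Semidiscrete Decomposition

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Kolda and O'Leary that an exact update of one factor in the weighted semidiscrete decomposition can be found by sorting. The proof scales the numerator and denominator of the objective to one, switches a single entry of an optimal vector on or off, and expands a square. Provided the objective is not identically zero, this determines the signs and support of every maximizer, apart from entries of zero weight, with no separate argument for ties. We also prove linear convergence for the maximum element and threshold initializations. For singular vector initialization of the unweighted $m\times n$ problem, a shorter argument improves their guaranteed decrease per term by a factor of $mn$.

Categories and Subject Descriptors: G.1.2 [**Numerical Analysis**]: Approximation

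Additional Key Words and Phrases: Semidiscrete Decomposition, Weighted Approximation, Ternary Quantization

## 1. INTRODUCTION

A semidiscrete decomposition (SDD) is an approximation $A\approx\sum_k d_kx_ky_k^T$ in which the scalars $d_k$ are positive and the vectors have entries in $\mathcal S=\{-1,0,1\}$. It originates with O'Leary and Peleg [1983], and Kolda and O'Leary [1999] extended it to weighted norms and to tensors. Their central result, Theorem 8, shows that for fixed $y$ the best $x\in\mathcal S^m$ is one of $m$ vectors obtained by sorting. We call it the *sorting theorem*.

Shorter routes to this theorem have since appeared in other fields. Neill [2012] shows by quasi-convexity that a sorted prefix is optimal for a general class of subset scores. The simplest earlier argument known to us is the rounding argument from neural network quantization, which Hou and Kwok [2018] give with weights.

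Our proof compares an optimal vector with its one-entry modifications. That kind of comparison is not new. It underlies Hartigan's method for clustering [Telgarsky and Vattani 2010], and Wei et al. [2026] use it to find a gap around an optimum that has already been located by rounding. Our observation is that the comparison alone proves the whole theorem, so the rounding argument can be dropped, and that after a normalization it requires only the expansion of $(1+t)^2$. The saving over the original proof is large. The saving over the rounding argument, itself short, is modest, and we itemize it in §2.2.

The sorting theorem is proved in §2.1 and convergence in §2.3. The unweighted and tensor SDDs are treated in §3 and §4. None of the proofs relies on a cited result.

## 2. THE WEIGHTED SDD

Let $A$ and $W$ be real $m\times n$ matrices with $W\ge0$ entrywise. Write $\|A\|_W^2=\sum_{i,j}w_{ij}a_{ij}^2$, and let $\circ$ denote the entrywise product. The terms of the SDD are chosen one at a time. Before term $k$, the residual is $R_k=A-\sum_{l<k}d_lx_ly_l^T$, and we put $\rho_k=\|R_k\|_W^2$. Since

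$$\|R_k-dxy^T\|_W^2=\rho_k-2d\,x^T(R_k\circ W)y+d^2(x\circ x)^TW(y\circ y),$$

the best choice of $d$ gives

$$\rho_{k+1}=\rho_k-\beta(x_k,y_k),\qquad \beta(x,y)\equiv\frac{[x^T(R_k\circ W)y]^2}{(x\circ x)^TW(y\circ y)}. \tag{1}$$

If the denominator vanishes, so does the numerator, and we define the quotient to be zero. When $\beta>0$, the sign of $x$ can be chosen to make $d$ positive.

### 2.1 Computing a Weighted SDD

The algorithm maximizes $\beta$ alternately over $x$ and over $y$. The two updates have the same form. For fixed $y$, the problem is

$$\max\ F(x)\equiv\frac{(x^Ts)^2}{(x\circ x)^Tv}\quad\text{s.t. }x\in\mathcal S^m, \tag{2}$$

with $s=(R_k\circ W)y$ and $v=W(y\circ y)$.

If $v_i=0$, then $s_i=0$ and $x_i$ has no effect on $F$. Like Kolda and O'Leary, we set such entries to zero and discard them. If $s=0$, every $x$ is optimal. Otherwise the maximum is positive, and since $F(-x)=F(x)$ we may take a maximizer to satisfy $x^Ts>0$.

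THEOREM 1. *[Kolda and O'Leary 1999, Theorem 8] Suppose that all $v_i>0$. Let $x$ be a solution of (2) with $x^Ts>0$, and let $J$ be its number of nonzeros. Then, for every ordering of the indices such that*

$$\frac{|s_{i_1}|}{v_{i_1}}\ge\frac{|s_{i_2}|}{v_{i_2}}\ge\cdots\ge\frac{|s_{i_m}|}{v_{i_m}},$$

*we have $x_{i_j}=\operatorname{sign}(s_{i_j})$ for $j\le J$ and $x_{i_j}=0$ for $j>J$.*

PROOF. Positive rescalings of $s$ and $v$ preserve the solutions and the ordering, so assume $x^Ts=(x\circ x)^Tv=1$. Optimality then says that $(z^Ts)^2\le(z\circ z)^Tv$ for all $z\in\mathcal S^m$. Form $z$ from $x$ by giving a zero entry $x_p$ the sign of $s_p$, or by setting a nonzero entry $x_q$ to zero:

$$(1+|s_p|)^2\le1+v_p,\qquad(1-x_qs_q)^2\le1-v_q. \tag{3}$$

The second inequality forces $s_q\ne0$, so expanding the squares gives

$$\frac{|s_p|}{v_p}\le\frac12<\frac{x_qs_q}{v_q}.$$

Hence $x_q=\operatorname{sign}(s_q)$, and every nonzero entry precedes every zero entry in the ordering. □

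Problem (2) is therefore solved by one sort, followed by evaluation of $F$ at the $m$ signed prefixes using running sums.

The proof uses only the $m$ comparisons in (3). Its conclusion thus holds for every $x$ with $x^Ts>0$ that cannot be improved by switching one entry on or off. In the original units, the threshold $1/2$ is half the optimal scale $d=x^Ts/(x\circ x)^Tv$.

As in the original proof, $J$ is the number of nonzeros of a solution of (2). It cannot be imposed as a constraint. For example, if $s=(2,3)^T$ and $v=(1,2)^T$, the first index has the larger ratio, but $F(e_1)=4<9/2=F(e_2)$.

### 2.2 Comparison with Earlier Proofs

Kolda and O'Leary argue by contradiction. They split the support on either side of a missing index, derive three inequalities among the partial sums, and combine them in a chain of four estimates. One boundary case is left to the reader.

The rounding argument [Hou and Kwok 2018, Proposition 3.2], when used to prove Theorem 1, has the following steps.

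(1) Restore the scale by writing $F(x)=\max_d\,[2d\,x^Ts-d^2(x\circ x)^Tv]$, so that a solution of (2) and its scale are jointly optimal.

(2) Complete the square to obtain the minimization of $\sum_iv_i(s_i/v_i-dx_i)^2$.

(3) Fix the optimal $d$, and conclude that $dx_i$ is a point of $\{-d,0,d\}$ nearest to $s_i/v_i$.

(4) Exclude the ties $|s_i|/v_i=d/2$, at which the previous step does not determine $x_i$.

The last step can be avoided if one wants only the existence of an optimal prefix. It is needed for a statement about every solution and every ordering. Take $s=(3,1,1)^T$, unit weights, $x=(1,1,0)^T$, and $d=2$. Each of $x$ and $d$ is optimal given the other, yet $x$ is not a prefix in the admissible ordering $1,3,2$. For unit weights, Wei et al. [2026, Lemma 2.1] prove that ties do not occur at a global optimum.

The proof in §2.1 has no second optimization variable, no equivalent problem, and no step for ties. The term $s_q^2$, discarded in expanding (3), supplies the strict inequality.

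The inequalities closest to (3) are those of Wei et al. [2026, Lemma 2.3]. They first place the optimum on a sorted path of roundings. They then compare it with its two neighbors on that path, using concavity of the square root, and they also make one-coordinate comparisons on uniform grids in their §3.2. Our (3) is a squared and normalized form of these comparisons. We apply it to an arbitrary optimizer, so the sorted structure is its conclusion rather than its starting point.

### 2.3 Convergence of the Weighted SDD

Throughout, each term is computed from a starting vector $y$ by an exact update of $x$, followed by any finite number of exact alternating updates and the optimal choice of $d$. The algorithm stops if $\rho_k=0$. The unit vectors are candidates in the first update, and later updates cannot decrease $\beta$. Therefore the starting vector satisfies

$$\beta(x_k,y_k)\ge\max_i\beta(e_i,y). \tag{4}$$

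Let $r_{ij}$ denote the entries of $R_k$. Two of the rules of Kolda and O'Leary start from $y=e_j$.

(1) *Maximum element* (MAX): column $j$ contains the largest value of $w_{ij}r_{ij}^2$.

(2) *Threshold* (THR): column $j$ satisfies $\sum_iw_{ij}r_{ij}^2\ge\rho_k/n$.

The argument for these rules is already short, and we include it for completeness.

THEOREM 2. *[Kolda 1997; Kolda and O'Leary 1999] With MAX or THR initialization,*

$$\rho_{k+1}\le\Big(1-\frac1{mn}\Big)\rho_k.$$

PROOF. Under either rule, some $i$ has $\beta(e_i,e_j)=w_{ij}r_{ij}^2\ge\rho_k/(mn)$. Apply (4) and (1). □

## 3. THE UNWEIGHTED SDD

When all $w_{ij}=1$, the vector $v$ in (2) is constant and the indices are sorted by $|s_i|$. Theorem 1 then becomes the result of O'Leary and Peleg [1983], and Theorem 2 gives linear convergence in the Frobenius norm.

A third initialization is available in this case. Let $\sigma$ be the largest singular value of $R_k$, with unit singular vectors $u$ and $z$ satisfying $R_k^Tu=\sigma z$. *SVD initialization* chooses a nonzero $y\in\mathcal S^n$ for which $\hat y=y/\|y\|_2$ is closest to $z$. Since $\|\hat y-z\|_2^2=2-2z^T\hat y$, this means maximizing $z^T\hat y$. That is problem (2) with $s=z$ and unit weights, so Theorem 1 also yields the rule for computing $y$ [Kolda and O'Leary 1999, Theorem 5].

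THEOREM 3. *For the unweighted SDD with SVD initialization,*

$$\rho_{k+1}\le\Big(1-\frac1{mn\min\{m,n\}}\Big)\rho_k.$$

PROOF. The vectors $\pm e_j$ are candidates for $y$, so $z^T\hat y\ge\|z\|_\infty\ge1/\sqrt n$. By (4) and the Cauchy–Schwarz inequality,

$$\beta(x_k,y_k)\ge\|R_k\hat y\|_\infty^2\ge\frac{\|R_k\hat y\|_2^2}{m}\ge\frac{(u^TR_k\hat y)^2}{m}=\frac{\sigma^2(z^T\hat y)^2}{m}\ge\frac{\sigma^2}{mn}.$$

Now use $\rho_k\le\min\{m,n\}\,\sigma^2$ and (1). □

The proof of Theorem 6 in Kolda and O'Leary [1999] uses the sorted form of $y$ and obtains $m^2n^2$ in place of $mn$. We do not claim that our constant is sharp. Chen et al. [2023] give a logarithmic bound for the angle between a vector and its best ternary approximation, which is stronger than our comparison with $\pm e_j$. They also analyze a related iteration based on singular vectors.

## 4. THE TENSOR SDD

Let $R_k$ now be an $m_1\times\cdots\times m_n$ residual tensor with $M=\prod_jm_j$ entries, and let $\rho_k$ be the sum of their squares. A term has the form $dx$, where $x=x^{(1)}\otimes\cdots\otimes x^{(n)}$ and $x^{(j)}\in\mathcal S^{m_j}$. As in (1), the best $d$ decreases $\rho_k$ by $(R_k\cdot x)^2/\|x\|^2$, where the dot denotes the entrywise inner product.

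If all components but one are fixed and nonzero, maximizing this quotient is problem (2) with constant $v$. Theorem 1 therefore describes each update.

The tensor MAX and THR rules take $x^{(2)},\dots,x^{(n)}$ to be unit vectors, which selects a fiber of $m_1$ entries. For MAX, the fiber contains an entry of largest magnitude. For THR, its squared norm is at least $m_1\rho_k/M$.

THEOREM 4. *[Kolda and O'Leary 1999, §4.4] For the tensor SDD with MAX or THR initialization and exact updates beginning with $x^{(1)}$, we have $\rho_{k+1}\le(1-1/M)\rho_k$.*

PROOF. The selected fiber has an entry whose square is at least $\rho_k/M$. Taking $x^{(1)}$ to be the corresponding unit vector achieves that decrease, and exact updates do at least as well. □

## 5. CONCLUSIONS

After normalization, the sorting theorem follows from the two inequalities in (3), and it covers the weighted, unweighted, and tensor updates. The convergence results for MAX, THR, and SVD initialization do not depend on sorting at all. They need only comparisons with unit vectors.
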